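# THE WORST-CASE BIT LENGTH OF COSTS IN THE LEXICOGRAPHIC AND TIME TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $2\le m\le n$. This paper concerns three problems with the common constraints

$$\sum_{j}x_{ij}=a_i,\qquad \sum_{i}x_{ij}=b_j,\qquad x_{ij}\ge 0\qquad(1\le i\le m,\ 1\le j\le n),\tag{1.1}$$

where the *margins* $a_i,b_j$ are positive and have equal totals. Let $C=(c_{ij})$ be a matrix of costs and $T=(t_{ij})$ a matrix of times. Only the order of the times matters, so we take $t_{ij}\in\{0,\dots,K\}$ with $1\le K<mn$. Put

$$\Phi_k=\{(i,j)\mid t_{ij}=k\},\qquad y_k(X)=\sum_{(i,j)\in\Phi_k}x_{ij}.$$

PROBLEM C. Find a solution of (1.1) with the least $c(X)=\sum c_{ij}x_{ij}$.

PROBLEM T. Find a solution of (1.1) with the least $t(X)=\max\{t_{ij}\mid x_{ij}>0\}$.

PROBLEM L. Find a solution of (1.1) with the lexicographically least $y(X)=(y_K(X),\dots,y_0(X))$.

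These are the problems of Grabowski [8], with the classes $\Phi_k$ numbered backwards and allowed to be empty.

Call $C$ *exact* for $T$ if, for all margins, Problems C and L have the same optimal solutions. Call it *safe* if, for all margins, every optimal solution of Problem C is optimal for Problem T. A lexicographic minimum also minimizes time, so exact matrices are safe.

The main theorem of [8] says that the matrix equal to $0$ on $\Phi_0$ and to $\prod_{0<l<k}(1+|\Phi_l|)$ on each other $\Phi_k$ is exact. Grabowski notes as a drawback that its entries can reach $2^{mn-2}$. We lower these costs, and we prove that the worst-case bit length of the new ones is asymptotically the least possible when $m$ and $K$ are large.

Let $W_L(m,n,K)$ be the least $W$ such that every $T$ has an exact matrix with entries in $\{0,\dots,W\}$. Define $W_T(m,n,K)$ likewise for safe matrices, so that $1\le W_T\le W_L$. The costs need not be constant on classes or increase with time. We omit $K$ when $K=mn-1$, that is, when $T$ is unrestricted.

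Logarithms are binary and all implied constants are absolute. Let $\psi$ equal $\log(1+x)$ at the non-negative integers and be linear between consecutive ones. Put

$$\Lambda=K\,\psi\big(\min\{m,\ mn/K\}\big).$$

Our main result is that, for all $2\le m\le n$ and $1\le K<mn$,

$$\Big(1-O\Big(\frac1K+\frac1{\sqrt{\log m}}\Big)\Big)\Lambda\ \le\ \log W_T(m,n,K)\ \le\ \log W_L(m,n,K)\ \le\ \Lambda.\tag{1.2}$$

Thus both bit lengths are $(1+o(1))\Lambda$ as $m,K\to\infty$, uniformly in $n$. For unrestricted times we also estimate the second term:

$$mn-n\,2^{O(\sqrt{\log m})}\ \le\ \log W_T(m,n)\ \le\ \log W_L(m,n)\ \le\ mn-(m+n-1)\log\tfrac43 .\tag{1.3}$$

If $n\ge m!$, both bit lengths in (1.3) are $mn-\Theta(n)$.

Section 3 gives the new costs, by an elementary refinement of the argument of [8]. Most of the work lies in the lower bounds. Section 4 derives inequalities which every safe matrix satisfies, Section 5 applies them for $n\ge m!$, and Sections 6 and 7 treat all shapes. Section 8 contains an example.

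We now recall the related work. The early history of Problem T is told in [8]. Equivalent weights for general lexicographic programs were studied by Sherali [12]. Lexicographic bottleneck problems were treated by scaling the costs in Burkard and Rendl [6], and by vector costs in Della Croce, Paschos and Tsoukias [7].

The closest published lower bounds known to us concern weights which preserve shortest paths. Exponential lower bounds are due to Bernstein, Bodwin and Wein [5] and to Wang and Wein [13]. Lin [10] proved that paths from $p\ge3$ roots in an $n$-vertex digraph require $\Theta(pn)$ bits in the worst case. These results leave the constant in the exponent open, and do not require the prescribed optima to be lexicographic.

The plan of forcing a multiplication and passing its result to the next gadget is found in [5] and [10]. To obtain the sharp constant, we must make almost every cell of the tableau contribute. For this we use Behrend's construction [3] to produce induced matchings, an idea of Ruzsa and Szemerédi [11]. Nearly complete graphs of this kind were built by Alon, Moitra and Sudakov [1], and ordered induced matchings were studied by Behnezhad and Ghafari [2]. We join the matchings into cycles by means of the network of Beneš [4].

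**2. Notation and properties of cycles.** A *line* is a row or a column. A *matching* is a set of cells no two of which share a line. A *cycle* $\Gamma$ is the set of cells of a simple cycle in the complete bipartite graph on rows and columns. Its alternate cells form two matchings $\Gamma^+$ and $\Gamma^-$. A *chord* is a cell outside $\Gamma$ whose row and column both meet $\Gamma$.

For a set $F$ of cells, $\chi_F$ is its indicator matrix and $c(F)=c(\chi_F)$. For a cell $e$, $t(e)$ is its time. The matrices $\chi_{\Gamma^+}-\chi_{\Gamma^-}$ are called *cycle matrices*.

We use the standard decomposition of a circulation into cycles. If $X\ne X'$ satisfy (1.1), then $X'-X$ is a positive combination of cycle matrices $Z$, for each of which $X+\varepsilon Z$ satisfies (1.1) when $\varepsilon>0$ is small.

**3. Reducing Problem L to Problem C with smaller costs.** Let $\nu_k$ be the largest size of a matching in $\Phi_k$. Call $k$ *essential* if some real matrix $Z$ with zero line sums has $y_k(Z)\neq0$ and $y_l(Z)=0$ for all $l>k$. Let $R$ be the set of essential indices.

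We have $0\notin R$, since $\sum_k y_k(Z)=0$. Witnesses $Z$ for different indices are linearly independent, so $|R|\le(m-1)(n-1)$. Define $c_{ij}=w_k$ on $\Phi_k$, where

$$w_k=\prod_{l\in R,\ l<k}(1+\nu_l)\quad\text{for }k\in R,\qquad w_k=0\quad\text{for }k\notin R.\tag{3.1}$$

These numbers never exceed those of [8]. They can be computed in polynomial time by Gaussian elimination and bipartite matching.

LEMMA 1. *For every cycle matrix $Z$, the sign of $c(Z)$ equals the lexicographic sign of $y(Z)$.*

Proof. We have $c(Z)=\sum_l w_ly_l(Z)$, which settles the case $y(Z)=0$. Otherwise the largest $k$ with $y_k(Z)\ne0$ is essential, and $|y_k(Z)|\ge1$. Both halves of a cycle are matchings, so $|y_l(Z)|\le\nu_l$ for all $l$. By telescoping, $\sum_{l<k}\nu_lw_l=w_k-1$. Hence the term $w_ky_k(Z)$ decides the sign. ∎

THEOREM 1. *The matrix* (3.1) *is exact. Its entries are at most $2^{\Lambda}$ and at most $2^{mn}(3/4)^{m+n-1}$. If all times are distinct, they are at most $2^{(m-1)(n-1)-1}$.*

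Proof. Suppose that $X'$ is strictly better than $X$ in one of Problems C and L. Then some cycle matrix $Z$ in the decomposition of $X'-X$ is negative for that criterion. By Lemma 1 it is negative for the other criterion too, so $X+\varepsilon Z$ improves on $X$ in both problems. This proves exactness.

Every entry is at most $2^S$, where $S=\sum_{k\in R}\log(1+\nu_k)$. We have $\nu_k\le m$ and $\sum\nu_k\le mn$. Since $\psi$ is increasing and concave,

$$S\le\sum_{k=1}^K\psi(\nu_k)\le\Lambda .$$

Next, $1+\nu\le\frac43(\frac32)^\nu$ for integers $\nu\ge0$. Therefore

$$S\le(m-1)(n-1)\log\tfrac43+mn\log\tfrac32=mn-(m+n-1)\log\tfrac43 .$$

For distinct times the largest entry is $2^{|R|-1}$. ∎

**4. Inequalities forced by Problem T.** The first lemma isolates a cycle while keeping all margins positive.

LEMMA 2. *Suppose that every line contains a cell of time $0$ and that $C$ is safe. Let $\Gamma$ be a cycle and let $\tau$ be the largest time in $\Gamma^-$. If all chords and at least one cell of $\Gamma^+$ have time greater than $\tau$, then $c(\Gamma^+)>c(\Gamma^-)$.*

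Proof. The matrix $\chi_{\Gamma^-}+\varepsilon\chi_{\Phi_0}$ has positive margins and time $\tau$. Let $X_\varepsilon$ solve Problem C for these margins. Safety gives $t(X_\varepsilon)\le\tau$.

A limit point of $X_\varepsilon$ as $\varepsilon\to0$ has the margins of $\chi_{\Gamma^-}$ and vanishes on the chords. It is thus a convex combination of $\chi_{\Gamma^-}$ and $\chi_{\Gamma^+}$. It also vanishes on a cell of $\Gamma^+$, so it equals $\chi_{\Gamma^-}$.

Hence some $X_\varepsilon$ is positive throughout $\Gamma^-$. If $c(\Gamma^+)\le c(\Gamma^-)$, adding a small multiple of $\chi_{\Gamma^+}-\chi_{\Gamma^-}$ gives an optimal solution of Problem C with time greater than $\tau$. This contradicts safety. ∎

Rename the rows $*,0,1,\dots,m-2$ and the columns $*,0,1,\dots,n-2$. A cell is *inner* if both its indices are positive integers. We call $T$ *framed* if

- row $*$, column $*$ and the cell $(0,0)$ have time $0$;
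- the other cells of row $0$ and column $0$ have time $1$;
- no inner cell has time $1$.

Until the end of Section 7, $T$ is framed and $C$ is any safe matrix for $T$ with entries in $\{0,\dots,W\}$. Put

$$d_{ij}=c_{ij}-c_{i0}-c_{0j}+c_{00}\le 2W .$$

Then $d$ vanishes on row $0$ and column $0$, and $d(Z)=c(Z)$ for every cycle matrix $Z$.

LEMMA 3. *The following hold for inner cells.*

(a) *If $t(e)=0$, then $d(e)<0$. If $t(e)\ge2$, then $d(e)\ge1$.*

(b) *If $e$ and $f$ share a line and $2\le t(f)<t(e)$, then $d(e)>d(f)$.*

(c) *Let $\Gamma$ be a cycle of inner cells and let $e\in\Gamma^+$. Suppose that the other cells of $\Gamma^+$ have time $0$, the cells of $\Gamma^-$ have times in $[2,t(e))$, and all chords have time at least $t(e)$. Then $d(e)>d(F)$ for every $F\subseteq\Gamma^-$.*

Proof. A cycle of four cells has no chords. For (a), apply Lemma 2 to the rectangle with opposite corners $e$ and $(0,0)$, choosing its halves according to $t(e)$. For (b), apply it to the rectangle formed by $e$, $f$ and two cells of row $0$ or column $0$. In (c), Lemma 2 and (a) give

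$$d(e)\ge d(\Gamma^+)>d(\Gamma^-)\ge d(F).\qquad∎$$

All our time matrices are built in the following way.

PROCEDURE 1.

1. Start with the frame and give time $0$ or $2$ to certain inner cells. Reserve some columns containing none of these cells as *transfer columns*.
2. Choose a list of disjoint sequences of further inner cells, outside the transfer columns. Call these sequences *chains*. Give their cells times from $3$ upwards, non-decreasing along each chain, so that each chain is strictly later than the preceding one.
3. Whenever a chain ends in row $i$ and the next begins in a row $i'\ne i$, choose a transfer column $j$ in which $(i,j)$ and $(i',j)$ are unused. Give these cells, in this order, two new times inserted between those of the two chains.
4. Give all remaining inner cells one common time, greater than all others. Call these cells *blocked*.

The *gain* of a chain $e_1,\dots,e_s$ is $\log\big(d(e_s)/d(e_1)\big)$.

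LEMMA 4. *The sum of the gains is at most $1+\log W$. Moreover, if $p\ge1$ and a chain satisfies*

$$d(e_b)\ge d(e_{b-1})+\dots+d(e_{\max(1,b-p)})\qquad(2\le b\le s),\tag{4.1}$$

*then its gain is at least $s(1-2^{1-p})-2$.*

Proof. By Step 3 and Lemma 3(b), $d$ is larger on the first cell of a chain than on the last cell of the preceding chain. Since $1\le d\le2W$ on all chains, the first assertion follows.

Put $\lambda=2(1-2^{-p})$. We claim that $\sum_{a=1}^p\lambda^{-a}\ge1$. This is clear for $p=1$. For $p\ge2$ it is equivalent to $\lambda^p(2-\lambda)\ge1$, and indeed

$$\lambda^p(2-\lambda)=2(1-2^{-p})^p\ge2(1-p2^{-p})\ge1 .$$

For $b\le p+1$, (4.1) gives $d(e_b)\ge\max\{1,2^{b-2}\}\,d(e_1)$. Induction now gives $d(e_b)\ge\lambda^{b-2}d(e_1)$ for all $b$. Finally, $1-2^{1-p}\le\log\lambda\le1$. ∎

We shall describe a cycle as a closed walk through rows, each step passing through one column. The cells by which the walk leaves rows form $\Gamma^-$, and those by which it enters rows form $\Gamma^+$.

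A *link* from a set $I$ of rows to a disjoint set $I'$ is a column with time $2$ in the rows of $I$, time $0$ in the rows of $I'$, and all other inner cells blocked.

**5. A lower bound for long tableaux.** When columns are plentiful, every order of the rows can be used.

THEOREM 2. *If $n\ge m!$, then $\log W_T(m,n)$ and $\log W_L(m,n)$ are both $mn-\Theta(n)$.*

Proof. By Theorem 1 it suffices to prove $\log W_T\ge mn-O(n)$, and we may assume that $m$ is large. Put $r=m-2$. Provide a link for each ordered pair of distinct rows among $1,\dots,r$, and reserve $r\cdot r!$ transfer columns.

For each permutation $\pi$ of $\{1,\dots,r\}$ provide $P$ columns *of type* $\pi$, with $P$ as large as possible. Their total number is

$$n_0=P\,r!=n-O((m-1)!)=n-O(n/m).$$

A column of type $\pi$ has time $0$ in row $\pi(1)$ and time $2$ in row $\pi(2)$. Its cell in row $\pi(z)$ is said to be in *position* $z$.

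We list chains for the positions $z=3,\dots,r-3$ in turn. Put $p=p_z=\lfloor(r-z)/3\rfloor$. Let $\theta$ be a product of three disjoint cyclic permutations of length $p+1$. They are to contain $1$, $2$ and $z$ respectively, and otherwise only numbers greater than $z$.

Form one chain for each coset $\{\pi,\pi\theta,\dots,\pi\theta^p\}$. It runs through these types cyclically $P$ times, always taking the cell in position $z$ of a new column. There are at most $r\cdot r!$ chains in all, so each transfer can have its own column.

To verify (4.1), take a cell $e$ of a chain and its $h$ immediate predecessors, where $1\le h\le p$. Let their types be $\pi_0$ and $\pi_1,\dots,\pi_h$. These are distinct members of one coset, so the rows $\pi_a(1),\pi_a(2),\pi_a(z)$ for $0\le a\le h$ are all distinct. Consider the cycle

$$\pi_0(z)\to\pi_1(z)\Rightarrow\pi_1(1)\to\cdots\to\pi_h(z)\Rightarrow\pi_h(1)\to\pi_0(2)\Rightarrow\pi_0(z).$$

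A single arrow uses a link. A double arrow uses the column of the corresponding chain cell.

Chords in links are blocked. Every other chord lies in the column of type $\pi_a$ and in one of the rows $\pi_b(1),\pi_b(2),\pi_b(z)$ with $b\ne a$. By the choice of $\theta$ its position exceeds $z$, so it is later than $e$. Lemma 3(c) gives (4.1).

The chains of each position contain $n_0$ cells altogether. By Lemma 4,

$$1+\log W\ge n_0\sum_{z=3}^{r-3}(1-2^{1-p_z})-2r\cdot r!\ \ge\ n_0(m-13)-2r\cdot r!=mn-O(n).\qquad∎$$

**6. Method of constructing chains in an arbitrary tableau.** Let $m$ be large and $n\ge m$. Put

$$\ell=\lceil\sqrt{\log m}\,\rceil,\qquad H=\ell\,8^{\ell},\qquad Q=\lceil\log^2m\rceil,\qquad G=\lceil16QHn/m\rceil .$$

Note that $QH=2^{O(\sqrt{\log m})}$. The next lemma is Behrend's argument [3], applied to all spheres at once.

LEMMA 5. *For $N\le m$, the set $\{0,\dots,N-1\}$ has a partition into possibly empty sets $S_1,\dots,S_H$ such that the mean of two distinct elements of $S_g$ is an integer lying in some $S_{g'}$ with $g'>g$.*

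Proof. Write each number with $\ell$ digits in base $2^\ell$. Group the numbers by the parities of their digits and by the sum of the squared digits. There are at most $2^\ell\cdot\ell4^\ell=H$ groups. Order them by non-increasing sum of squares.

The digits of the mean of two distinct numbers in a group are the means of their digits. By strict convexity, its sum of squares is smaller. ∎

We also use the theorem of Beneš [4] in its vertex-disjoint form (see [9], Section 3.2). For each $q\ge2$ there is a digraph with $O(q\log q)$ vertices and arcs, having $2q$ inputs with no entering arcs and $2q$ outputs with no leaving arcs, with the following property. Any distinct inputs can be joined to equally many distinct outputs, in any prescribed pairing, by vertex-disjoint paths.

The construction has two variants. In *variant* I we take $q=Q$, and in *variant* II we take $q=\lceil m/Q\rceil$. Let $V$ be $2+2q$ plus the number of vertices and arcs of the digraph. Then $V=O(\log^3m)$ in variant I and $V=O(m/\log m)$ in variant II. Put

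$$N=\lfloor(m-V)/Q\rfloor,\qquad N'=\lfloor(n-V-G)/Q\rfloor .$$

Take *main rows* indexed by $\mathbb Z_N\times\mathbb Z_Q$, *main columns* indexed by $\{0,\dots,N'-1\}\times\mathbb Z_Q$, and $G$ transfer columns. At least $V$ rows and $V$ columns remain for the frame, the digraph and the links below. A *main cell* lies in a main row and a main column. The number of main cells is

$$A=Q^2NN'=mn-O(nV+nQH).\tag{6.1}$$

For $1\le g\le H$ and $\sigma\in\mathbb Z$ define

$$D(g,\sigma)=\{(\alpha,\beta)\in\mathbb Z^2\mid 0\le\beta<N',\ \ \beta-\alpha\in S_g,\ \ \alpha+\beta=\sigma\}.$$

List a non-empty $D(g,\sigma)$ as $(\alpha_1,\beta_1),\dots,(\alpha_s,\beta_s)$, in increasing order of $\delta_b=\beta_b-\alpha_b$. For each $u,v\in\mathbb Z_Q$ form the chain

$$e_b=\big((\alpha_b\bmod N,\ u+b),\ (\beta_b,\ v+b)\big),\qquad b=1,\dots,s .$$

Arrange all chains in non-decreasing order of $g$.

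We also give each main line one of $q$ *labels*. In variant I the label is its second coordinate. Then any $Q$ or fewer consecutive cells of a chain have distinct row labels and distinct column labels. In variant II the label is the first coordinate modulo $N$. Then the same holds for a whole chain, because for $b\ne b'$

$$0<|\alpha_b-\alpha_{b'}|=|\beta_b-\beta_{b'}|=|\delta_b-\delta_{b'}|/2<N .$$

LEMMA 6. (a) *The chains partition the main cells.*

(b) *For distinct cells $e_b,e_{b'}$ of a chain, the cell in the row of $e_b$ and the column of $e_{b'}$ belongs to a later chain.*

(c) *There are $B\le2QHn$ chains. The $G$ transfer columns suffice for Procedure* 1, *even if some chains are omitted.*

Proof. A main cell determines $\beta$ and the residue of $\alpha$. The condition $0\le\beta-\alpha<N$ then determines $\alpha$, and hence $g,\sigma,b,u,v$. This proves (a). Part (b) follows from Lemma 5, since $\beta_{b'}-\alpha_b=(\delta_b+\delta_{b'})/2$.

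For (c), fix $g$. All elements of $S_g$ have the same parity. Thus the differences occurring in a non-empty $D(g,\sigma)$ are exactly the elements of $S_g\cap[-\sigma,2N'-\sigma)$. The least and the greatest of them are non-increasing in $\sigma$. As $\alpha=(\sigma-\delta)/2$, the first and the last value of $\alpha$ in the list are both strictly increasing in $\sigma$.

These values lie in $(-N,N')$. So there are at most $N+N'$ non-empty sets for each $g$, and $B\le Q^2H(N+N')\le2QHn$.

Moreover, for each $g$ a given residue modulo $N$ occurs as the first value at most $N'/N+2\le4n/m$ times, and likewise as the last. Hence at most $\Delta=4QHn/m$ chains begin in any row, and at most $\Delta$ end there. Each transfer therefore shares a row with fewer than $4\Delta\le G$ others, and the columns can be chosen greedily. ∎

It remains to perform Step 1 of Procedure 1. Give each vertex of the digraph a row, and each arc a link from its tail to its head. Name the inputs $I_\kappa,I'_\kappa$ and the outputs $O_\kappa,O'_\kappa$, where $\kappa$ runs over the labels. For each $\kappa$:

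- add a link from the set of main rows labelled $\kappa$ to $I_\kappa$;
- add a link from $O_\kappa$ to the set of main rows labelled $\kappa$;
- give every main column labelled $\kappa$ time $0$ in row $I'_\kappa$ and time $2$ in row $O'_\kappa$.

LEMMA 7. *Complete Procedure* 1 *with any sublist of the chains. Let $e,f_1,\dots,f_h$, where $h\ge1$, be cells of one retained chain with distinct row labels and distinct column labels. If $t(f_a)<t(e)$ for all $a$, then*

$$d(e)>d(f_1)+\dots+d(f_h).$$

Proof. Write $e=(i_0,j_0)$ and $f_a=(i_a,j_a)$. Let $\kappa_a$ and $\mu_a$ be the labels of $i_a$ and $j_a$. By the theorem of Beneš, the paths marked $\rightsquigarrow$ in the following walk can be chosen vertex-disjoint:

$$i_0\to I_{\kappa_0}\rightsquigarrow O_{\kappa_1}\to i_1\Rightarrow I'_{\mu_1}\rightsquigarrow\cdots\rightsquigarrow O_{\kappa_h}\to i_h\Rightarrow I'_{\mu_h}\rightsquigarrow O'_{\mu_0}\Rightarrow i_0 .$$

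Single arrows and the arcs of the paths use links. The double arrows use the columns $j_1,\dots,j_h,j_0$. We obtain a cycle in which $\Gamma^+$ consists of $e$ and cells of time $0$, while $\Gamma^-$ consists of the $f_a$ and cells of time $2$.

The walk visits at most one main row with each label, so all chords in links are blocked. Inputs and outputs occur only at the ends of paths. In particular, the walk avoids $I'_{\mu_0}$ and $O'_{\mu_1},\dots,O'_{\mu_h}$. Hence the chords lying in a main column and a row of the digraph are blocked too.

The remaining chords are the cells $(i_a,j_{a'})$ with $a\ne a'$. By Lemma 6(b), each belongs to a later retained chain or is blocked. Lemma 3(c) applies. ∎

**7. Lower bounds for an arbitrary tableau.** Variant I uses very few auxiliary lines and gives the second term.

THEOREM 3. *The inequalities* (1.3) *hold for all $2\le m\le n$.*

Proof. By Theorem 1 only the lower bound remains, and we may assume that $m$ is large. Use variant I, retain all chains, and give their cells distinct times. Lemma 7 gives (4.1) with $p=Q-1$. By Lemma 4, Lemma 6(c) and (6.1),

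$$1+\log W\ge A(1-2^{2-Q})-2B=mn-O(nQH).\qquad∎$$

In variant II a cell must outweigh all earlier cells of its chain together. This allows large classes of equal times.

THEOREM 4. *The inequalities* (1.2) *hold for all $2\le m\le n$ and $1\le K<mn$.*

Proof. Again only the lower bound remains, and we may assume that $m$ and $K$ are large. Use variant II, so that $A=mn(1-O(1/\log m))$. Put

$$\omega=\lceil\log m\rceil,\qquad \xi=\min\Big\{\frac{mn}{K},\ \frac{m}{QH\omega^2}\Big\}\ge1 .$$

To a chain of length $s$ attach the number $J=\lfloor(s-2)/\xi\rfloor$, and omit the chain if $J<\omega$. An omitted chain has $s\le3\omega\xi$, and any other has $s-\xi J\le3\omega\xi$. The sum $J_0$ of the numbers $J$ over the remaining chains therefore satisfies

$$\xi J_0\ge A-3B\omega\xi\ge A-6mn/\omega .$$

As $\xi\le mn/K$, we get $J_0\ge K(1-O(1/\log m))$. Consequently,

$$J^*:=\min\Big\{J_0,\ \Big\lfloor\frac{K-7}{1+4/\omega}\Big\rfloor\Big\}\ \ge\ K\Big(1-O\Big(\frac1K+\frac1{\log m}\Big)\Big).$$

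Retain the shortest initial part of the remaining list whose numbers $J$ have sum at least $J^*$. Decrease the last $J$ so that the sum equals $J^*$. At most $J^*/\omega+1$ chains are retained.

In each retained chain, give the first and the last cell times of their own. Divide the other $s-2$ cells into $J$ consecutive groups, with sizes $h_1,\dots,h_J$ differing by at most one, and give each group its own time. Including the transfers, the times $0,1,2$ and the blocked time, the number of distinct times is at most

$$J^*+4(J^*/\omega+1)+4\le K+1 .$$

Fix a retained chain, and let $\Sigma_a$ be the sum of $d$ over its first cell and its first $a$ groups. By Lemma 7, each cell of group $a+1$ has $d>\Sigma_a$. Hence $\Sigma_{a+1}\ge(1+h_{a+1})\Sigma_a$. By the same lemma the last cell has $d>\Sigma_J$. The gain of the chain is therefore at least

$$\sum_{a=1}^J\log(1+h_a)=J\,\psi\Big(\frac{s-2}{J}\Big)\ge J\,\psi(\xi).$$

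Lemma 4 yields $1+\log W\ge J^*\psi(\xi)$.

If $\xi=mn/K$, then $K\psi(\xi)=\Lambda$. Otherwise $\psi(\xi)\ge\log\xi=\log m-O(\sqrt{\log m})$, while $\Lambda\le K\log(m+1)$. In both cases $K\psi(\xi)\ge(1-O(1/\sqrt{\log m}))\Lambda$. Since $\Lambda\ge K$, the additive term $1$ is absorbed in the error, and (1.2) follows. ∎

**8. Numerical example.** For the time matrix used in Section 7 of [8], formula (3.1) gives

$$T=\begin{pmatrix}6&21&19&12&7\\9&13&10&14&15\\14&11&12&9&12\\12&16&8&20&19\end{pmatrix},\qquad C=\begin{pmatrix}0&6912&1152&12&0\\2&48&6&96&288\\96&0&12&2&12\\12&576&1&3456&1152\end{pmatrix}.$$

To find $R$, consider the matrices $(u_i+v_j)$ which are constant on each class. By linear duality, a class is inessential exactly when it is the lowest class on which one of these matrices is non-zero. Here they are spanned by three matrices: the all-one matrix, the indicator of rows 2 and 3 minus that of columns 3 and 5, and the indicator of column 2. So the times 6, 7 and 11 are inessential.

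The four cells of time 12 have matching number 3, and every other class is a matching. The largest cost is 6912, against 34560 in the exact matrix of [8].

**9. Concluding remarks.** For $K\ge n$ the costs of [8] are also at most $2^\Lambda$. Theorem 4 thus shows that their worst-case bit length is asymptotically optimal in this range as $m\to\infty$. For fewer classes it need not be. With classes of equal size it is about $K\log(mn/K)$, whereas $K\log(m+1)$ suffices.

If the ties in $T$ are broken, a matrix safe for the refined times is safe for $T$. Hence the lower bounds of Theorems 2 and 3 hold already among matrices with distinct times. For these, Theorem 1 saves $m+n-2$ bits over [8], and no construction can save more than $n\,2^{O(\sqrt{\log m})}$ bits in the worst case. We have not determined whether the best saving is $\Theta(n)$ also for $n<m!$.

All our lower bounds concern one cost matrix serving for all margins, as in the main theorem of [8]. They do not apply to costs chosen after the margins are known, such as those obtained in [8] from bounds on the optimal time.

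**References**

[1] N. Alon, A. Moitra and B. Sudakov, *Nearly complete graphs decomposable into large induced matchings and their applications*, arXiv:1111.0253.

[2] S. Behnezhad and A. Ghafari, *Fully dynamic matching and ordered Ruzsa–Szemerédi graphs*, arXiv:2404.06069.

[3] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA 32 (1946), p. 331–332.

[4] V. E. Beneš, *Mathematical theory of connecting networks and telephone traffic*, Academic Press, New York 1965.

[5] A. Bernstein, G. Bodwin and N. Wein, *Are there graphs whose shortest path structure requires large edge weights?*, ITCS 2024, arXiv:2308.13054.

[6] R. E. Burkard and F. Rendl, *Lexicographic bottleneck problems*, Oper. Res. Lett. 10 (1991), p. 303–308.

[7] F. Della Croce, V. Th. Paschos and A. Tsoukias, *An improved general procedure for lexicographic bottleneck problems*, Oper. Res. Lett. 24 (1999), p. 187–194.

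[8] W. Grabowski, *Lexicographic and time minimization in the transportation problem*, Zastosow. Matem. 15 (1976), no. 2.

[9] F. T. Leighton, *Introduction to parallel algorithms and architectures: arrays, trees, hypercubes*, Morgan Kaufmann, San Mateo 1992.

[10] P. Lin, *How many bits do shortest paths require? Integer weights, real aspect ratios and planar boundary sources*, arXiv:2612.47681.

[11] I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai 18 (1978), p. 939–945.

[12] H. D. Sherali, *Equivalent weights for lexicographic multi-objective programs: characterizations and computations*, European J. Oper. Res. 11 (1982), p. 367–379.

[13] M. Y. Wang and N. Wein, *Exponential lower bounds for integer-weighted shortest-paths preservers of DAGs*, arXiv:2609.12211.

**SUMMARY**

We study integer costs which reduce an $m\times n$ lexicographic or time transportation problem, with $2\le m\le n$ and at most $K+1$ distinct times, to a classical transportation problem for all margins at once. We lower Grabowski's costs and prove that the worst-case bit length of the new costs is optimal up to a factor $1+o(1)$ as $m,K\to\infty$. For unrestricted times the optimal worst-case length is $mn-n\,m^{o(1)}$ as $m\to\infty$, and it is $mn-\Theta(n)$ when $n\ge m!$.
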